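\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}

\title{\bf Sharp Finite Sample Guarantees for Distributed Online Parameter Estimation with Few Communication Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents in a network that estimate a linear model from streaming data while exchanging a limited number of fixed-size messages. For the consensus-based least squares estimate, Xin, Chiu and Sundaram proved an error bound whose network term grows with the unknown parameter and does not vanish as samples accumulate. We first replace it with a tight bound that vanishes for any number of consensus steps and needs no bound on the parameter or on the feature means. We then give an algorithm, with the same message size, that carries a much stronger guarantee. On every connected graph, at every agent and every confidence level, its error after $3r-2$ steps is at most the minimax error of $r$ steps with unlimited messages. The number $3r-2$ is exact for protocols with nonnegative weights, which lose an unbounded factor on some graphs when given one step less. With arbitrary weights, $2r-1$ steps are necessary. We also discuss when to stop communicating, and evaluate the bounds on an example.
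\end{abstract}

\section{Introduction}
When the samples from a model arrive at many agents, each agent can learn faster by drawing on the data of the others. Every exchange of messages has a price, however. It is therefore important to know how accurate an agent can be after a given number of samples and communication steps, and which algorithm achieves that accuracy.

A standard approach is to run consensus on the sufficient statistics of least squares. The resulting estimates are unbiased and converge to the centralized one \cite{xiao}. Asymptotic guarantees for recursive estimators are given in \cite{kar,xie}, and finite sample rates for gradient methods, in terms of the spectral gap, in \cite{richards,kluger}. Our starting point is the paper of Xin, Chiu and Sundaram \cite{xin}, which bounds the error of the consensus estimate by a centralized term plus a network term. The network term does not decay with the number of samples, and the authors ask for tighter bounds. The paper \cite{vogels} argues that an effective number of neighbors describes a network better than its spectral gap. Closest to our algorithmic results is the work of Berthier, Bach and Gaillard \cite{berthier} on estimating a common mean. They take the average over the ball of radius $r$ as the benchmark for $r$ steps, note that in general no cheap iteration computes it, and approach it by polynomial iterations on graphs of given spectral dimension, such as grids. For general graphs, the sparse covers of \cite{awerbuch} place every ball inside a cluster, but when the radius may grow only by a constant factor, their bound on the overlap is polynomial in the network size.

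In this paper, we first sharpen the main theorem of \cite{xin} for the same estimate (Theorem~\ref{thm:cons}). We then propose an algorithm, based on the greedy selection in Vitali's covering lemma, that meets the benchmark of $r$ steps on every graph within $3r-2$ steps, with no loss in the error (Theorems~\ref{thm:cover} and~\ref{thm:minimax}). Finally, we prove that $3r-2$ cannot be lowered for protocols with nonnegative weights, and that no linear protocol can do with fewer than $2r-1$ steps (Theorem~\ref{thm:steps}). To our knowledge, Theorems~\ref{thm:cover} and~\ref{thm:steps} have no earlier counterpart on general graphs, even for estimating a scalar mean. Theorem~\ref{thm:minimax} adapts a known argument \cite{mourtada,elhanchi}, and our treatment of nonzero means in Theorem~\ref{thm:cover} uses an argument of Perlman and Olkin \cite{perlman}.

\section{Notation}
We write $A^*$ for the transpose of $A$, $A^\dagger$ for its pseudoinverse, and $W^T$ for the $T$-th power of $W$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the positive semidefinite order by $\preceq$. The all-ones vector is $\one$, and $[D]=\{1,\dots,D\}$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. In a graph, $\B_r(i)$ is the set of vertices within distance $r$ of $i$. For $\delta\in(0,1)$, and with $n,l$ the dimensions introduced below, we set
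\[
\xi_\delta=\sqrt{2\log(1/\delta)},\qquad a_\delta=\sqrt n+\sqrt l+\xi_\delta,\qquad \kappa(N,\delta)=\frac{\sqrt2\,(2\sqrt n+\xi_\delta)}{\sqrt N}.
\]

\section{Problem Formulation}
The agents are the $m$ vertices of a connected undirected graph $\mathcal G$. At each time $t\ge1$, agent $i$ observes $x_{i,t}\in\R^n$ and
\[
y_{i,t}=\Theta x_{i,t}+\eta_{i,t}\in\R^l,
\]
where $\Theta\in\R^{l\times n}$ is unknown.

\begin{assumption}\label{as:data}
The vectors $x_{i,t}\sim\mathcal N(\mu_{i,t},\sigma_x^2I_n)$ and $\eta_{i,t}\sim\mathcal N(0,\sigma_\eta^2I_l)$ are mutually independent, and $\sigma_x,\sigma_\eta>0$. The means $\mu_{i,t}$ are deterministic and otherwise arbitrary.
\end{assumption}

This is the model of \cite{xin} without its bound $\hat\mu$ on the means, and it is assumed throughout. At time $t$, which we omit from the notation, agent $i$ stores the pair
\[
\alpha_i=\sum_{s=1}^t y_{i,s}x_{i,s}^*,\qquad \beta_i=\sum_{s=1}^t x_{i,s}x_{i,s}^*.
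\]
For weights $p\in\R^m$, let $\alpha(p)=\sum_jp_j\alpha_j$, $\beta(p)=\sum_jp_j\beta_j$ and $\Theta(p)=\alpha(p)\beta(p)^\dagger$. The global least squares estimate is $\hat\Theta=\Theta(\one)$.

A communication phase takes place at every multiple of a period $\zeta$, up to a stopping time $S$. It consists of $T$ steps, in each of which an agent may broadcast one pair of matrices of the sizes of $(\alpha_i,\beta_i)$ to its neighbors. In \cite{xin}, these steps average the pairs with a matrix $W$ of the following kind.

\begin{assumption}\label{as:W}
The matrix $W$ is symmetric and nonnegative, $W\one=\one$, and $W(i,j)=0$ for distinct nonadjacent $i,j$. Moreover, $\rho=\|W-\one\one^*/m\|<1$.
\end{assumption}

The \emph{consensus estimate} of agent $i$ is then $\bar\Theta_i=\Theta(p)$, where $p$ is the $i$-th row of $W^T$. For weights $p\ge0$ that sum to one, define
\[
M_p=\frac1{t\sigma_x^2}\sum_{j=1}^m p_j\sum_{s=1}^t\mu_{j,s}\mu_{j,s}^*,\qquad M=M_{\one/m},
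\]
so that $\E\beta(p)=t\sigma_x^2(I_n+M_p)$. The main result of \cite{xin}, Theorem~3 there, requires $t$ to be at least of order $(n+l)\log(1/\hat\delta)+(1+\hat\mu^2/\sigma_x^2)(n+\log(1/\hat\delta))$. It states that, with probability at least $1-4m\hat\delta-4\delta$, all agents satisfy
\begin{equation}\label{eq:old}
\|\bar\Theta_i-\Theta\|\le\rho^TC_0+\frac{C_1}{\sqrt{mt}\,\sigma_x^2\lmin(I_n+4M)}.
\end{equation}
Here $C_0\ge19m^{3/2}\sqrt l\,\|\Theta\|$ for every $t$, and
\[
C_1=8\sigma_\eta\Big(4\sigma_x\sqrt{(n+l)\log(9/\delta)}+\hat\mu\big(\sqrt{2(n+l)}+2\sqrt{\log(2/\delta)}\big)\Big).
\]
Our goal is to find the true size of this error, and the best error that a limited number of steps allows.

\section{A Distributed Online Estimation Algorithm}
Let $T\ge1$ and $r=\lfloor(T+2)/3\rfloor$, so that $3r-2\le T$. The idea is that agent $i$ does not need the data of its own ball $\B_r(i)$. The data of any ball at least as large will do.

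The algorithm has a design stage, which is carried out once and uses only the graph. Order the agents by nonincreasing $|\B_r(i)|$, breaking ties arbitrarily. Go through them in this order, and declare an agent a \emph{center} if its distance to every earlier center is at least $2r-1$. This is the selection rule of Vitali's covering lemma. For each center $c$, fix a shortest-path tree rooted at $c$ that spans $\B_r(c)$. Algorithm~\ref{alg} sums the pairs along these trees and then spreads the sums.

\begin{algorithm}[ht]
\caption{Distributed Online Estimation by Covering}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Every agent $i$ adds its new sample to $(\alpha_i,\beta_i)$.
\If{$t\bmod\zeta=0$ and $t\le S$}
\State Step $1$: every agent broadcasts $(\alpha_i,\beta_i)$.
\State \parbox[t]{0.85\linewidth}{Steps $k=2,\dots,r$: every agent at depth $r-k+1$ in a tree broadcasts the sum of its own pair and the pairs broadcast at step $k-1$ by its children in that tree.\strut}
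\State Every center adds its own pair to those broadcast by its children at step $r$.
\State \parbox[t]{0.85\linewidth}{Steps $k=r+1,\dots,3r-2$: every agent that holds the sum of a center broadcasts it. Among the sums it holds or receives, each agent keeps that of the earliest center.\strut}
\State Every agent $i$ sets $\tilde\Theta_i=\alpha\beta^\dagger$, where $(\alpha,\beta)$ is the sum it holds.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cover}
In Algorithm~\ref{alg}, each agent broadcasts at most one pair per step. At the end of a phase, agent $i$ holds the sum of the pairs of $\B_r(c)$ for a center $c$ with $|\B_r(c)|\ge|\B_r(i)|$.
\end{lemma}
\begin{proof}
An agent that broadcasts at a step $k\in\{2,\dots,r\}$ has depth at most $r-1$ in its tree. It cannot have depth at most $r-1$ in two trees, since their centers would be within distance $2r-2$. In the other steps, each agent broadcasts at most one pair by definition.

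By induction on $k\le r$, an agent at depth $r-k+1$ in a tree broadcasts the sum over its subtree at step $k$. Hence each center $c$ obtains the sum over $\B_r(c)$. By a second induction, after $k$ further steps each agent holds the sum of the earliest center within distance $k$, if there is one. Every agent $i$ is a center or lies within distance $2r-2$ of an earlier center. So the center whose sum it finally holds is no later than $i$ in the order, and its ball is at least as large.
\end{proof}

\begin{remark}
The graph determines which neighbor an agent copies at each step, so the messages need no labels. Their size is that of the consensus messages in \cite{xin}. If $r$ is at least the diameter of $\mathcal G$, every agent obtains $\hat\Theta$ exactly.
\end{remark}

\section{Analysis of the Error}
\subsection{Estimation Error for Given Weights}
We will use the following standard bounds. They follow from Gordon's comparison theorem \cite{gordon}, Gaussian concentration, and the Poincar\'e inequality, which gives $(\E\|Rg\|)^2\ge\|R\|_F^2-\|R\|^2$ for a standard Gaussian vector $g$. The last statement is \cite[Theorem~II.13]{davidson}.

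\begin{lemma}\label{lem:gordon}
Let $Z$ be a standard Gaussian $N\times d$ matrix and $R$ a deterministic matrix with $N$ columns. Each of the following holds with probability at least $1-\delta$:
\begin{align*}
\max_{\|v\|=1}\|RZv\|&\le\|R\|_F+\|R\|(\sqrt d+\xi_\delta),\\
\min_{\|v\|=1}\|RZv\|&\ge\big(\|R\|_F^2-\|R\|^2\big)^{1/2}-\|R\|(\sqrt d+\xi_\delta).
\end{align*}
For $R=I_N$, the second bound holds with right side $\sqrt N-\sqrt d-\xi_\delta$.
\end{lemma}

Let $X\in\R^{n\times mt}$ and $H\in\R^{l\times mt}$ have as columns the features and the noise vectors up to time $t$. For weights $p$, let $\Delta_p$ be the diagonal matrix with entry $p_j$ at every sample of agent $j$, so that $\beta(p)=X\Delta_pX^*$. The next lemma compares $\beta(p)$ with its mean, under a condition that does not involve the $\mu_{j,s}$.

\begin{lemma}\label{lem:gram}
Let $p\ge0$ be nonzero, let $N=t\sum_jp_j/\max_jp_j$, and suppose that $\kappa=\kappa(N,\delta)<1$. Then $\beta(p)\succeq(1-\kappa)^2\E\beta(p)$ with probability at least $1-2\delta$. With probability at least $1-3\delta$, we have in addition $\beta(p)\preceq(1+\kappa)^2\E\beta(p)$.
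\end{lemma}
\begin{proof}
Rescale $p$ so that $\max_jp_j=1$. Then $\|\Delta_p\|=1$ and $\operatorname{tr}\Delta_p=N$. Write $X^*=\E X^*+\sigma_xZ$ with $Z$ standard Gaussian. Let $Y=\Delta_p^{1/2}\E X^*$, and let $P$ be the orthogonal projection onto the range of $Y$, which has dimension at most $n$. The matrices $R_1=P\Delta_p^{1/2}$ and $R_2=(I-P)\Delta_p^{1/2}$ have norm at most one, and
\[
\|R_1\|_F^2\le n,\qquad N-n\le\|R_2\|_F^2\le N.
\]
Since $\kappa<1$, we have $N>8n$, and so $\sqrt{N-n-1}\ge\sqrt N-(n+1)/\sqrt N\ge\sqrt N-\sqrt n$. Put $\omega=2\sqrt n+\xi_\delta=\kappa\sqrt{N/2}$. By Lemma~\ref{lem:gordon}, each of the following holds for all $v$ with probability at least $1-\delta$:
\begin{equation}\label{eq:three}
\|R_1Zv\|\le\omega\|v\|,\qquad \|R_2Zv\|\ge(\sqrt N-\omega)\|v\|,\qquad \|R_2Zv\|\le(\sqrt N+\omega)\|v\|.
\end{equation}
Take $v$ with $v^*\E\beta(p)v=1$. This means that $A_1=\|Yv\|$ and $A_2=\sigma_x\sqrt N\|v\|$ satisfy $A_1^2+A_2^2=1$. In particular, $\sigma_x\omega\|v\|\le\kappa/\sqrt2$. Splitting $\Delta_p^{1/2}X^*v$ along $P$ and $I-P$ gives
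\[
v^*\beta(p)v=\tilde A_1^2+\tilde A_2^2,\qquad \tilde A_1=\|Yv+\sigma_xR_1Zv\|,\quad \tilde A_2=\sigma_x\|R_2Zv\|.
\]
The first two events in \eqref{eq:three} give $\tilde A_k\ge A_k-\kappa/\sqrt2$ for $k=1,2$. Hence
\[
(\tilde A_1^2+\tilde A_2^2)^{1/2}\ge A_1\tilde A_1+A_2\tilde A_2\ge1-\kappa.
\]
The first and third events give $\tilde A_k\le A_k+\kappa/\sqrt2$, and hence $(\tilde A_1^2+\tilde A_2^2)^{1/2}\le1+\kappa$.
\end{proof}

Next, we condition on the features. Below, $p^2$ is the vector with entries $p_j^2$.

\begin{proposition}\label{prop:gauss}
(a) If $\Lambda\in\R^{mt\times n}$ is a function of the features, then conditionally on the features, $\|H\Lambda\|\le\sigma_\eta a_\delta\|\Lambda\|$ with probability at least $1-\delta$.

(b) Let $p\ge0$. Whenever $\beta(p)$ is invertible,
\[
\Theta(p)-\Theta=H\Lambda_p=\sigma_\eta GQ_p^{1/2},
\]
where $G$ is a standard Gaussian $l\times n$ matrix independent of the features, and
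\[
\Lambda_p=\Delta_pX^*\beta(p)^{-1},\qquad Q_p=\Lambda_p^*\Lambda_p=\beta(p)^{-1}\beta(p^2)\beta(p)^{-1}\preceq(\max_jp_j)\,\beta(p)^{-1}.
\]
\end{proposition}
\begin{proof}
For (a), apply Lemma~\ref{lem:gordon} with $R=\Lambda^*$ and $Z=H^*/\sigma_\eta$, and use $\|\Lambda\|_F\le\sqrt n\|\Lambda\|$. For (b), note that $\alpha(p)=\Theta\beta(p)+H\Delta_pX^*$. The matrices $\beta(p)$ and $\beta(p^2)$ have the same kernel, so $Q_p$ is invertible. The columns of $\Lambda_pQ_p^{-1/2}$ are orthonormal, so $G=H\Lambda_pQ_p^{-1/2}/\sigma_\eta$ is standard Gaussian given the features. Finally, $\beta(p^2)\preceq(\max_jp_j)\beta(p)$.
\end{proof}

\subsection{Estimation Error After Consensus}
Proposition~\ref{prop:gauss} shows that $\Theta$ cancels from the error even when consensus is incomplete, as observed in \cite{xiao}. To measure the progress of consensus, define
\[
m_i=\frac1{\max_jW^T(i,j)},\qquad \tau=\max_{i,j}|mW^T(i,j)-1|.
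\]
Since $\|W^T-\one\one^*/m\|\le\rho^T$, we have $\tau\le m\rho^T$ and $m_i\ge\max\{1,\,m/(1+m\rho^T)\}$.

\begin{theorem}\label{thm:cons}
Let Assumptions~\ref{as:data} and~\ref{as:W} hold, and fix $\delta,\hat\delta\in(0,1)$.

(a) Let $T\ge0$ be arbitrary, and let $p$ be the $i$-th row of $W^T$. If $\kappa=\kappa(m_it,\delta)<1$, then with probability at least $1-3\delta$,
\[
\|\bar\Theta_i-\Theta\|\le\frac{\sigma_\eta a_\delta}{(1-\kappa)\sigma_x\sqrt{m_it\,\lmin(I_n+M_p)}}.
\]

(b) If $\tau<1$ and $\kappa=\kappa(mt,\delta)<1$, then with probability at least $1-m\hat\delta-3\delta$, all agents satisfy
\[
\|\bar\Theta_i-\Theta\|\le\Big(\underbrace{\frac{\tau\,a_{\hat\delta}}{\sqrt{1-\tau^2}}}_{\text{network}}+\underbrace{\vphantom{\frac{\tau}{\sqrt{\tau^2}}}a_\delta}_{\text{noise}}\Big)\frac{\sigma_\eta}{(1-\kappa)\sigma_x\sqrt{mt\,\lmin(I_n+M)}}.
\]
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:gram} with $N=m_it$, we have $\beta(p)\succeq(1-\kappa)^2t\sigma_x^2(I_n+M_p)$ with probability at least $1-2\delta$. Also $\|\Lambda_p\|^2\le1/(m_i\lmin(\beta(p)))$. The claim follows from Proposition~\ref{prop:gauss}.

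(b) Let $B_0=\beta(\one)$. With probability at least $1-2\delta$, Lemma~\ref{lem:gram} gives $B_0\succeq(1-\kappa)^2mt\sigma_x^2(I_n+M)$. Condition on features for which this holds. By Proposition~\ref{prop:gauss}, with probability at least $1-\delta$,
\[
\|\hat\Theta-\Theta\|\le\sigma_\eta a_\delta\|B_0^{-1}\|^{1/2}.
\]
Fix $i$, let $w$ be the $i$-th row of $mW^T$, and let $B=\beta(w)\succeq(1-\tau)B_0$. Then $\bar\Theta_i-\hat\Theta=H(\Lambda_w-\Lambda_\one)$. Since $\Lambda_w^*\Lambda_\one=\Lambda_\one^*\Lambda_\one=B_0^{-1}$,
\[
(\Lambda_w-\Lambda_\one)^*(\Lambda_w-\Lambda_\one)=Q_w-B_0^{-1}.
\]
We bound $Q_w$ as in the proof of Kantorovich's inequality. Put $\gamma=1-\tau^2$. From $(w_j-1)^2\le\tau^2$ we get $\beta(w^2)\preceq2B-\gamma B_0$, and therefore
\[
Q_w\preceq2B^{-1}-\gamma B^{-1}B_0B^{-1}=\gamma^{-1}B_0^{-1}-\gamma^{-1}(\gamma B^{-1}-B_0^{-1})B_0(\gamma B^{-1}-B_0^{-1})\preceq\gamma^{-1}B_0^{-1}.
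\]
Thus $\|\Lambda_w-\Lambda_\one\|^2\le\tau^2(1-\tau^2)^{-1}\|B_0^{-1}\|$. Apply Proposition~\ref{prop:gauss}(a) with $\hat\delta$ for each agent, and conclude by a union bound and the triangle inequality.
\end{proof}

\begin{remark}
In contrast with \eqref{eq:old}, the network term now decays as $t^{-1/2}$, and neither term involves $\|\Theta\|$ or $\hat\mu$. The factor $\sqrt{(n+l)\log(9/\delta)}$ is replaced by the sum $a_\delta$. In (b), the network as a whole needs on the order of $n+\log(1/\delta)$ samples, so $t$ may be much smaller than $n$. When $\kappa\le1/2$, the noise term is also no larger than the second term of \eqref{eq:old}. This follows from $C_1\ge8\sigma_\eta(2\sigma_x+\hat\mu)a_\delta$, $\lmin(I_n+4M)\le4\lmin(I_n+M)$ and $\lmin(I_n+M)\le(1+\hat\mu/\sigma_x)^2$.
\end{remark}

The following two-sided estimate shows that Theorem~\ref{thm:cons}(a) is tight.

\begin{proposition}\label{prop:tight}
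Let $p\ge0$ be nonzero, and suppose that $\E\beta(p)=\gamma_1I_n$, $\E\beta(p^2)=\gamma_2I_n$ and $\kappa=\kappa(t,\delta)<1$. With $G$ as in Proposition~\ref{prop:gauss}, we have with probability at least $1-6\delta$,
\[
\frac{1-\kappa}{(1+\kappa)^2}\le\frac{\|\Theta(p)-\Theta\|}{\sigma_\eta\|G\|\sqrt{\gamma_2}/\gamma_1}\le\frac{1+\kappa}{(1-\kappa)^2}.
\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:gram} to $p$ and to $p^2$, for both of which $N\ge t$. The eigenvalues of $(\gamma_1/\sqrt{\gamma_2})Q_p^{1/2}$ then lie between the two stated bounds.
\end{proof}

\begin{remark}\label{rem:eff}
Let $p$ be the $i$-th row of $W^T$ and let $n$ divide $t$. Choose $j$ with $p_j=1/m_i$. Let $\mu_{j,s}$ cycle through the coordinate vectors multiplied by $\sigma_x\sqrt{nm_i}$, and let all other means be zero. Then $M_p=I_n$ and $\sqrt{\gamma_2}/\gamma_1\ge1/(2\sigma_x\sqrt{m_it})$. As $\|G\|$ is of order $\sqrt n+\sqrt l$, Theorem~\ref{thm:cons}(a) is attained up to a constant for fixed $\delta$ and small $\kappa(t,\delta)$, whatever $W$ and $T$ are.

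If all means are zero, then $\sqrt{\gamma_2}/\gamma_1=\|p\|/(\sigma_x\sqrt t)$ for any $p\ge0$ that sums to one. The error is then that of pooling the data of $\|p\|^{-2}$ agents. In the spirit of \cite{vogels}, we call $\|p\|^{-2}$ the \emph{effective number of agents}.
\end{remark}

\subsection{Estimation Error After Covering}
For $N\ge n$, let $G\in\R^{l\times n}$ and $Z\in\R^{n\times N}$ be independent standard Gaussian matrices, and define
\[
\Psi_N(\epsilon)=\Pb\big(\sigma_\eta\|G(ZZ^*)^{-1/2}\|>\sigma_x\epsilon\big).
\]
For $N<n$, set $\Psi_N=1$. Adding a column to $Z$ increases $ZZ^*$, so $\Psi_N(\epsilon)$ is nonincreasing in $N$. For $N\ge n$, it is the tail probability of the least squares error with $N$ centered samples.

The next lemma will show that nonzero means can only help. Its proof follows \cite{perlman} and rests on the FKG inequality in the following form \cite{karlin}. If a probability density on $(0,\infty)^n$ satisfies $\phi(s\vee s')\phi(s\wedge s')\ge\phi(s)\phi(s')$, with maxima and minima taken coordinatewise, then any two square-integrable functions that are nondecreasing in each coordinate have nonnegative covariance.

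\begin{lemma}\label{lem:po}
Let $N\ge n$, let $Z\in\R^{n\times N}$ be standard Gaussian, and let $Y$ be deterministic. Write $s(\cdot)$ for the vector of singular values in decreasing order. If $f$ is bounded and nonincreasing in each coordinate, then $\E f(s(Y+Z))\le\E f(s(Z))$.
\end{lemma}
\begin{proof}
The density of $s(Z)$ is proportional to $\prod_ks_k^{N-n}e^{-s_k^2/2}\prod_{j<k}\max\{s_j^2-s_k^2,0\}$. Each factor satisfies the FKG condition. For the factors in two variables, this follows from the identity
\[
(a-b)(a'-b')-(a-b')(a'-b)=(a-a')(b-b'),
\]
used with $a\ge a'>b\ge b'$. In distribution, $Z=\sum_ks_kU_kV_k^*$, where $(U_k)$ and $(V_k)$ are uniformly distributed orthonormal frames, independent of each other and of $s$. The Gaussian change of measure gives $\E f(s(Y+Z))=\E[f(s(Z))L(s(Z))]$, where
\[
L(s)=\E_{U,V}\exp\Big(\sum_ks_kU_k^*YV_k-\tfrac12\|Y\|_F^2\Big).
\]
The function $L$ is convex in each $s_k$. It is also even in each $s_k$, because $U_k$ may be replaced by $-U_k$. Hence it is nondecreasing in each $s_k>0$. It has mean one and is square-integrable, since $L(s)\le e^{\|Y\|_F\|s\|}$. The FKG inequality applied to $-f$ and $L$ gives the result.
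\end{proof}

We can now bound the error of Algorithm~\ref{alg}.

\begin{theorem}\label{thm:cover}
Let Assumption~\ref{as:data} hold, and let $\mathcal G$ be any connected graph. Consider a phase of Algorithm~\ref{alg} at time $t$, which takes $3r-2$ steps. Fix an agent $i$ and let $N=t|\B_r(i)|$. For all $\Theta$, all means and all $\epsilon>0$,
\[
\Pb\big(\|\tilde\Theta_i-\Theta\|>\epsilon\big)\le\Psi_N(\epsilon).
\]
In particular, if $\sqrt N>\sqrt n+\xi_\delta$, then with probability at least $1-2\delta$,
\begin{equation}\label{eq:new}
\|\tilde\Theta_i-\Theta\|\le\frac{\sigma_\eta}{\sigma_x}\cdot\frac{\sqrt n+\sqrt l+\xi_\delta}{\sqrt{t|\B_r(i)|}-\sqrt n-\xi_\delta}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $N\ge n$. By Lemma~\ref{lem:cover}, $\tilde\Theta_i=\Theta(p)$, where $p$ is the indicator of a deterministic set of agents holding $N'\ge N$ samples. Write their features as the $n\times N'$ matrix $\sigma_x(Y+Z)$, which has rank $n$ almost surely. As $p^2=p$, we have $Q_p=\beta(p)^{-1}$. By Proposition~\ref{prop:gauss} and the rotation invariance of $G$, the probability in question is $\E f(s(Y+Z))$, where
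\[
f(s)=\Pb\big(\sigma_\eta\|G\operatorname{diag}(s)^{-1}\|>\sigma_x\epsilon\big).
\]
The matrix $G\operatorname{diag}(s)^{-2}G^*$ is nonincreasing in each $s_k$, and hence so is $f$. Lemma~\ref{lem:po} bounds the probability by $\Psi_{N'}(\epsilon)\le\Psi_N(\epsilon)$. Finally, in the definition of $\Psi_N$, Lemma~\ref{lem:gordon} gives $\|G\|\le a_\delta$ and $\lmin(ZZ^*)^{1/2}\ge\sqrt N-\sqrt n-\xi_\delta$ with probability at least $1-2\delta$. This proves \eqref{eq:new}.
\end{proof}

To interpret the bound, call an \emph{$r$-step algorithm} any procedure that has used at most $r$ communication steps by time $t$. It may be randomized, may send arbitrary messages to each neighbor, and may know $\mathcal G$, $\sigma_x$ and $\sigma_\eta$. We use the flat-prior argument of \cite{mourtada,elhanchi}.

\begin{theorem}\label{thm:minimax}
For every graph, agent $i$, time $t$ and $\epsilon>0$,
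\[
\inf\ \sup\ \Pb\big(\|\check\Theta_i-\Theta\|>\epsilon\big)=\Psi_{t|\B_r(i)|}(\epsilon).
\]
The infimum is over the outputs $\check\Theta_i$ of $r$-step algorithms, and the supremum is over $\Theta\in\R^{l\times n}$ and the means.
\end{theorem}
\begin{proof}
By forwarding all data for $r$ steps, agent $i$ can compute the least squares estimate of $\B_r(i)$. The proof of Theorem~\ref{thm:cover} then gives the upper bound.

Conversely, $\check\Theta_i$ is a function of the data of $\B_r(i)$ and of independent randomness. Take zero means, and give $\Theta$ independent $\mathcal N(0,v^2)$ entries. Let $B=\sum_{j\in\B_r(i)}\beta_j$. Given the data of $\B_r(i)$, the rows of $\Theta$ are independent and Gaussian with covariance $\Sigma_v=(\sigma_\eta^{-2}B+v^{-2}I_n)^{-1}$. Anderson's inequality \cite{anderson} states that translating a symmetric convex set does not increase its measure under a centered Gaussian law. Applied to a ball of the spectral norm, it shows that the error probability, averaged over $\Theta$, is at least $\Pb(\|G\Sigma_v^{1/2}\|>\epsilon)$. As $v\to\infty$, the norm increases to $\sigma_\eta\|GB^{-1/2}\|$ if $B$ is invertible, and almost surely to infinity otherwise. The probability therefore increases to $\Psi_{t|\B_r(i)|}(\epsilon)$.
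\end{proof}

\begin{remark}
Theorems~\ref{thm:cover} and~\ref{thm:minimax} involve the same function. Thus $3r-2$ steps with fixed-size messages are as good, in the minimax sense, as $r$ steps with unlimited messages. Consensus has no such property. On a ring with weights $1/3$, Chebyshev's inequality puts most of the mass of a row of $W^T$ on $O(\sqrt T)$ agents. Its effective number of agents is therefore $O(\sqrt T)$, while Algorithm~\ref{alg} pools $\min\{m,2r+1\}$. On a star, every admissible $W$ has a leaf with $W(i,i)\ge1-1/(m-1)$, whose effective number of agents stays at most $4$ for all $T\le(m-1)/2$. Algorithm~\ref{alg} gives every agent the global estimate with $T=4$.
\end{remark}

\subsection{The Number of Steps That Is Necessary}
We now ask whether the guarantee of Algorithm~\ref{alg} can be obtained in fewer steps. In a \emph{linear protocol with $b$ channels}, each agent keeps a list of pairs $(\alpha(q),\beta(q))$, which we identify with their weight vectors $q\in\R^m$. The list starts with the agent's own pair. In each step, the agent broadcasts at most $b$ linear combinations of the vectors on its list, and appends the vectors it receives. Its output is $\Theta(p)$, where $p$ is a linear combination of the final list whose entries sum to one. The coefficients may depend on the graph, the agent, the step and $t$, but not on the data. If they are all nonnegative, we speak of an \emph{averaging protocol}.

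Consensus, also with time-varying weights, and Algorithm~\ref{alg} are averaging protocols with one channel. The polynomial iterations of \cite{berthier} are linear protocols. For zero means, the effective number of agents $\|p\|^{-2}$ determines the error. For nonnegative $p$ this is Remark~\ref{rem:eff}. For any fixed $p$ that sums to one, the law of large numbers and the central limit theorem show that $\sqrt t(\Theta(p)-\Theta)$ converges in distribution to $(\sigma_\eta/\sigma_x)\|p\|G$. Algorithm~\ref{alg} achieves $\|p\|^{-2}\ge|\B_r(i)|$ at every agent.

To bound $\|p\|^{-2}$ from above, we look for a short vector $h$ with $\langle p,h\rangle\ge1$. This mirrors the duality between covering lemmas and maximal inequalities \cite{cordoba}. We construct $h$ first on a bipartite graph, whose two sides we call \emph{sources} $\mathcal X$ and \emph{ports} $\mathcal U$. For $F\subseteq\mathcal U$, let $\Gamma(F)$ be the set of sources adjacent to $F$.

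\begin{lemma}\label{lem:cube}
For all integers $k,b\ge1$ and all $C\ge1$, there is a finite bipartite graph without isolated vertices that has the following property. Suppose that each port $u$ is given at most $b$ nonnegative vectors $q\in\R^{\mathcal X}$, each supported within distance $k$ of $u$. Then there are a nonempty $F\subseteq\mathcal U$ and an $h\in\R^{\mathcal X}$ such that $C\|h\|^2\le|\Gamma(F)|$, and $\langle q,h\rangle\ge\langle q,\one\rangle$ for every $q$ given to a port in $F$.
\end{lemma}
\begin{proof}
Let $\theta=1/(20k)$, and choose $D$ so large that $(b+2)e^{-\theta^2D/32}\le1/2$ and $e^{\theta^2D/4}\ge2C$. Let $\mathcal X$ and $\mathcal U$ be two copies of $\{-1,1\}^D$. A source and a port are adjacent if they differ in at most $\theta D$ coordinates.

We may discard zero vectors and normalize each $q$ to sum to one. Let $g_q=\sum_xq(x)x\in[-1,1]^D$. If $q$ is given to $u$, every point of its support differs from $u$ in at most $k\theta D=D/20$ coordinates, so $\langle u,g_q\rangle\ge0.9D$. Put $\lambda=\frac12\operatorname{artanh}\theta\ge\theta/2$. For $z\in\{-1,1\}^D$, define
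\[
h_z(x)=\exp\big(\lambda(\langle z,x\rangle-\tfrac32\theta D)\big),\qquad F_z=\{u:\langle z,g_q\rangle\ge\tfrac32\theta D\text{ for all $q$ given to $u$}\}.
\]
By Jensen's inequality, $\langle q,h_z\rangle\ge1$ for every $q$ given to a port in $F_z$. It remains to find $z$ for which $\Gamma(F_z)$ is large.

Draw $z$ uniformly. Given $z$, draw a source $x$ with independent coordinates such that $x_d=z_d$ with probability $(1+\theta)/2$. By the choice of $\lambda$,
\begin{equation}\label{eq:tilt}
\Pb(x\mid z)=h_z(x)^2/\|h_z\|^2.
\end{equation}
Obtain a port $u$ from $x$ by flipping each coordinate with $x_d\ne z_d$, independently with probability $\theta$. The products $u_dz_d$ are then independent of each other and of $z$, with mean $\theta(2-\theta)$. Since $z$ is uniform, they are also independent of $u$. So, given $u$, the $z_d$ are independent with means $\theta(2-\theta)u_d$. For each $q$ given to $u$, it follows that
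\[
\E[\langle z,g_q\rangle\mid u]\ge1.95\cdot0.9\,\theta D\ge\tfrac74\theta D.
\]
By Hoeffding's inequality, $\Pb(u\notin F_z)\le be^{-\theta^2D/32}$. Similarly, $\langle z,x\rangle$ has mean $\theta D$, and exceeds $\frac54\theta D$ with probability at most $e^{-\theta^2D/32}$. The number of flips has mean at most $\theta D/2$, and exceeds $\theta D$ with probability at most $e^{-\theta^2D/2}$.

With probability at least $1/2$, none of these three events occurs. In that case $x\in\Gamma(F_z)$ and $h_z(x)^2\le e^{-\lambda\theta D/2}\le e^{-\theta^2D/4}$. Fix a $z$ given which this has probability at least $1/2$. Then $F_z$ is nonempty, and \eqref{eq:tilt} gives
\[
\tfrac12\le|\Gamma(F_z)|\,e^{-\theta^2D/4}/\|h_z\|^2.
\]
Hence $C\|h_z\|^2\le|\Gamma(F_z)|$.
\end{proof}

\begin{lemma}\label{lem:sun}
For $k=1$, Lemma~\ref{lem:cube} holds for vectors $q$ with arbitrary real entries, and with $\langle q,h\rangle=\langle q,\one\rangle$.
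\end{lemma}
\begin{proof}
Choose an integer $D\ge b+2Cb(1+b)^2$, and let $A=(2D+2)^D$ and $K=AD^3$. Take $\mathcal X=[D]\times[K]$ and $\mathcal U=[K]^D$, with $u$ adjacent to the sources $(j,u_j)$, $j\in[D]$. We use the fact that a finite family of vectors contains a basis of its span in which every member has coefficients in $[-1,1]$. Indeed, by Cramer's rule, a basis of maximal volume has this property.

Fix a port $u$, and let $z_j\in\R^b$ list the entries at $(j,u_j)$ of the vectors given to $u$. Let $I$ index such a basis for $(z_j)_{j\in[D]}$, and let $J\subseteq[D]\setminus I$ index one for $(z_j)_{j\notin I}$. Both sets have at most $b$ elements. Write $\sum_{j\notin I}z_j=\sum_{j\in J}c_jz_j$ with $|c_j|\le D$, and let $\hat c_j$ be a nearest integer to $c_j$. Then
\[
\sum_{j\in J}(c_j-\hat c_j)z_j=\sum_{j\in I}e_jz_j\quad\text{with }|e_j|\le b/2.
\]
Define $h^u_j=\hat c_j$ on $J$, $h^u_j=1+e_j$ on $I$, and $h^u_j=0$ elsewhere. By construction,
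\begin{equation}\label{eq:match}
\sum_{j=1}^Dh_j^uz_j=\sum_{j=1}^Dz_j.
\end{equation}

Call $(J,\hat c)$ the type of $u$. There are at most $A$ types, so some type is shared by at least a fraction $1/A$ of the ports. By averaging, we can fix the coordinates $(u_j)_{j\in J}$ so that at least a fraction $1/A$ of the ports with these coordinates have this type. Among them, choose greedily a set $F$ of ports any two of which differ in every coordinate outside $J$. Each choice excludes at most a fraction $D/K$ of the ports with the fixed coordinates. Hence $|F|\ge K/(AD)=D^2$.

Set $h(j,u_j)=h_j^u$ for $u\in F$, and $h=0$ elsewhere. This is consistent, because the ports in $F$ share only the sources indexed by $J$, where their values agree. Equation \eqref{eq:match} gives $\langle q,h\rangle=\langle q,\one\rangle$ for every $q$ given to a port in $F$. Finally,
\[
\|h\|^2\le bD^2+|F|b(1+b)^2\le2|F|b(1+b)^2\le|F|(D-b)/C\le|\Gamma(F)|/C.\qedhere
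\]
\end{proof}

\begin{theorem}\label{thm:steps}
Fix integers $r\ge2$ and $b\ge1$, and any $C\ge1$.

(a) There is a connected graph on which every averaging protocol with $b$ channels and $T\le3r-3$ steps leaves some agent $i$ with weights $p$ satisfying $\|p\|^{-2}\le|\B_r(i)|/C$.

(b) There is a connected graph on which the same holds for every linear protocol with $b$ channels and $T\le2r-2$ steps.
\end{theorem}
\begin{proof}
For (a), let $L_1=1$ and $L_2=r-1$, and take the bipartite graph of Lemma~\ref{lem:cube} with $k=2L_2$. For (b), let $L_1=\lceil r/2\rceil$ and $L_2=\lfloor r/2\rfloor$, and take that of Lemma~\ref{lem:sun}. In both cases, use $3rb$ and $2C$ in place of $b$ and $C$.

\emph{The graph.} Each port is an agent, and each source is represented by $\nu$ agents, called its copies. For each adjacent pair $(x,u)$, attach to $u$ a new path with $L_1-1$ edges, and join its far end to all copies of $x$. When $L_1=1$, this joins $u$ itself to the copies. For each nonempty $F\subseteq\mathcal U$, add an agent $i_F$, and join it to every $u\in F$ by a new path with $L_2$ edges. We call $i_F$, together with the interior vertices of these paths, the \emph{branch} of $F$. The number $m_0$ of agents other than copies does not depend on $\nu$, and we choose $\nu\ge2Cm_0$. The graph is connected. Since $L_1+L_2=r$,
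\begin{equation}\label{eq:ball}
|\B_r(i_F)|\ge\nu|\Gamma(F)|.
\end{equation}

\emph{What reaches $i_F$.} Fix a protocol. The \emph{source part} of a weight vector is the vector in $\R^{\mathcal X}$ obtained by summing its entries over the copies of each source. Give each port the source parts of its broadcasts at steps up to $T-L_2+1$. There are at most $3rb$ of these.

The agents in the branch of $F$ start with zero source parts, and their only neighbors outside the branch are the ports in $F$. A broadcast made by such a port at step $k'$ cannot affect $i_F$ before step $k'+L_2-1$. Hence the source part of the output weights of $i_F$ is a linear combination of the vectors given to the ports in $F$. In case (a), these vectors and the coefficients are nonnegative.

\emph{Supports.} A vector given to $u$ involves only copies within distance $T-L_2$ of $u$. In case (a), this distance is at most $2L_2$. A shortest path from a copy to $u$ that visits a branch has length at least $1+2L_2$. So the paths in question use only copies and ports, and the vector is supported within distance $2L_2$ of $u$ in the bipartite graph.

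In case (b), distinct ports are at distance at least $2\min\{L_1,L_2\}=2L_2$. The copies of a source not adjacent to $u$ are therefore at distance at least $L_1+2L_2$ from $u$. On the other hand, $T-L_2\le2L_1+L_2-2<L_1+2L_2$. So the vector is supported on the sources adjacent to $u$.

\emph{Conclusion.} The relevant lemma now provides $F$ and $h$. Let $p$ be the output weights of $i_F$, and let $q$ be their source part. Then $\langle q,h\rangle\ge\langle q,\one\rangle$, with equality in case (b). Define $\tilde h\in\R^m$ to be $h(x)$ on the copies of $x$, and $1$ on all other agents. Then $\langle p,\tilde h\rangle\ge\langle p,\one\rangle=1$. By the Cauchy--Schwarz inequality and \eqref{eq:ball},
\[
\|p\|^{-2}\le\|\tilde h\|^2=\nu\|h\|^2+m_0\le\frac{\nu|\Gamma(F)|}{2C}+\frac{\nu}{2C}\le\frac{|\B_r(i_F)|}{C}.\qedhere
\]
\end{proof}

\begin{remark}
For averaging protocols the threshold is exact. One channel and $3r-2$ steps reach the benchmark on every graph with no loss. With $3r-3$ steps, no fixed number of channels comes within any constant factor of it on every graph. The graphs used in the proof are very large, and particular graphs may of course need fewer steps.
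\end{remark}

\section{Determining the Stopping Time and the Number of Communication Steps}
Suppose that agent $i$ requires an error of at most $\epsilon$ with probability $1-2\delta$. By \eqref{eq:new}, a single phase suffices at any time $t$ with
\[
t|\B_r(i)|\ge\big(\sqrt n+\xi_\delta+\sigma_\eta a_\delta/(\sigma_x\epsilon)\big)^2.
\]
This trades waiting time against the $3r-2$ steps. It needs an upper bound on $\sigma_\eta/\sigma_x$ but, unlike the rule in \cite{xin}, none on $\|\Theta\|$ or the means.

An agent can also decide from its data. It may fix its estimate at the first phase in which the matrix $\beta$ that it holds satisfies $\lmin(\beta)\ge(\sigma_\eta a_\delta/\epsilon)^2$. This time is a function of the features, and Proposition~\ref{prop:gauss} holds conditionally on all of them. The probability of fixing an estimate with error above $\epsilon$ is therefore at most $\delta$, with no union bound over time.

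If $T$ is small, a competing algorithm could carry information from one phase to the next. We can match it, up to a constant factor in time, by spreading one run of Algorithm~\ref{alg} over several phases.

\begin{corollary}
Suppose that $T\ge1$ steps are available at every multiple of $\zeta$. There is an algorithm with the same message size whose error at every agent $i$, for every $k\ge1$ and all times $t\ge12k\zeta$, exceeds $\epsilon$ with probability at most $\Psi_{k\zeta|\B_{kT}(i)|}(\epsilon)$. No algorithm has a smaller worst-case probability at time $k\zeta$.
\end{corollary}
\begin{proof}
For $e=0,1,\dots$, run the $3r-2$ steps of Algorithm~\ref{alg} with $r=2^eT$ on the pairs stored at phase $3\cdot2^e-2$. This run fits into phases $3\cdot2^e-2$ through $6\cdot2^e-3$, and these ranges are disjoint. Each agent outputs the result of the last completed run. Let $e$ be smallest with $2^e\ge k$. Run $e$ ends before phase $12k$. It and all later runs have radius at least $kT$ and use at least $k\zeta$ samples per agent, so Theorem~\ref{thm:cover} gives the bound. Any algorithm has used at most $kT$ steps by time $k\zeta$, so Theorem~\ref{thm:minimax} gives the last claim.
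\end{proof}

\section{Numerical Example}
We evaluate the bounds, without simulation, on the example of \cite{xin}. It has six agents on a ring with weights $1/3$, with $n=l=2$, $\sigma_x=3$, $\sigma_\eta=1$, zero means and $\zeta=20$. The target error is $0.5$, with $\delta=0.05$ and $\hat\delta=0.001$, for which $a_\delta\approx5.28$ and $a_{\hat\delta}\approx6.55$.

The nontrivial eigenvalues of $W$ are $2/3,2/3,0,0,-1/3$, and $T=5$ gives $\tau\le2(2/3)^5+3^{-5}<0.27$. For Algorithm~\ref{alg} we take $T=4$, so that $r=2$. There are two centers, each with five agents in its ball, and we take a union bound over them. The resulting guarantees hold for all agents simultaneously.

\begin{center}
\begin{tabular}{lccccc}
\hline
Guarantee & $T$ & $S$ & Total steps & Error bound & Probability\\
\hline
Consensus, as reported in \cite{xin} & 38 & 1620 & 3078 & 0.50 & 0.776\\
Consensus, Theorem~\ref{thm:cons}(b) & 5 & 40 & 10 & 0.30 & 0.844\\
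Algorithm~\ref{alg}, Theorem~\ref{thm:cover} & 4 & 20 & 4 & 0.29 & 0.800\\
\hline
\end{tabular}
\end{center}

\section{Conclusion and Future Work}
We gave a tight finite sample bound for consensus-based least squares, and an algorithm that attains in $3r-2$ steps the minimax error of $r$ unrestricted steps on every graph. This number of steps is optimal among averaging protocols. For linear protocols with signed weights, we have shown only that the optimal number lies between $2r-1$ and $3r-2$, and Theorem~\ref{thm:steps} does not cover nonlinear protocols. The design stage also assumes a fixed, known graph. It would be of interest to close the gap, and to treat graphs that are unknown or change over time.

\end{document}
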